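\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\def\RR{\mathbb R}\def\ZZ{\mathbb Z}\def\TT{\mathbb T}
\def\eps{\varepsilon}\def\xx{\mathbf x}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Observability of the linear Zakharov--Kuznetsov equation\\ from three points with generic constant velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether finitely many point sensors in uniform motion can observe the linear Zakharov--Kuznetsov equation on the square two-dimensional torus. For data with zero mean in $x$ and for almost every triple of velocities, we prove that three sensors bound the $L^2$ norm of the data, from any starting points and in any positive time. Finitely many sensors with a common velocity never do. For almost every four velocities the condition on the mean may be dropped, provided that each sensor makes more than a full turn in the $y$ direction. Exact controllability by one Dirac mass moving along a corresponding broken line follows. The main tool is a third moment estimate for clusters of values of the cubic form $m(m^2+n^2)$.
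\end{abstract}

\section{Introduction}

Ion-acoustic waves in a magnetized plasma are described by the equation of Zakharov and Kuznetsov \cite{ZK}. This paper concerns its linear part in two space variables:
\begin{equation}\label{zk}
u_t+u_x+u_{xxx}+u_{xyy}=0\quad\text{in }\TT^2\times\RR,\qquad u(0)=u_0,
\end{equation}
where $\TT=\RR/2\pi\ZZ$. The order of this equation exceeds the space dimension, so the time frequencies of its $x$-dependent modes have density zero. A few scalar signals therefore have room, in principle, to carry the whole two-dimensional state. Our aim is to show that they can carry it stably.

\subsection{Historical background}

Vielma Leal and Pastor \cite{LP} controlled \eqref{zk} from the union of a horizontal and a vertical strip, and Chen and Rosier \cite{CR} studied boundary controls on a rectangle. Our starting point is the work of Capistrano-Filho, Komornik and Pazoto \cite{CKP}. They proved observability from a full vertical segment and, for data with zero mean in $x$, from any disc. They also treated several full horizontal segments, with a loss of derivatives, and asked about oblique and moving segments. All these regions have dimension at least one.

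Moving points were used for the wave equation by Khapalov \cite{Kh} and Castro \cite{Ca}. For dispersive equations on the circle, Jaming and Komornik \cite{JK} and Wang and Wang \cite{WW} studied points in uniform motion. The idea that one velocity may separate frequencies which another one confuses is present in both papers. Still in one dimension, Haak, Jaming, Wang and Wang \cite{HJWW} considered curved trajectories, and Li \cite{Li} considered fixed points for the Airy equation.

In dimension two, Haraux and Jaffard \cite{HJ} studied pointwise control of plates in the spectral sense, while the estimates without loss in \cite{TT,JK} use segments. We know of no published estimate without loss, from finitely many points in uniform motion, for a dispersive equation in dimension two.

\subsection{Problem setting}

Fix points $\xx_1,\dots,\xx_J\in\TT^2$, velocities $v_j=(v_j^x,v_j^y)\in\RR^2$, and intervals $I_j$. Throughout the paper, time intervals are bounded, open and nonempty.

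\medskip\noindent\textbf{Problem $\mathcal A$:} Can the segments of \cite{CKP} be shrunk to points? That is, can the solutions of \eqref{zk} satisfy
\begin{equation}\label{obs}
\|u_0\|_{L^2(\TT^2)}^2\le C\sum_{j=1}^J\int_{I_j}|u(\xx_j+tv_j,t)|^2\,dt\ ?
\end{equation}

\noindent\textbf{Problem $\mathcal B$:} Is there a broken line $\gamma:[0,T]\to\TT^2$ such that a scalar control $f$ steers the system
\begin{equation}\label{ctrl}
z_t+z_x+z_{xxx}+z_{xyy}=f(t)\,\delta_{\gamma(t)},\qquad z(0)=z_0,
\end{equation}
between any two states of $L^2(\TT^2)$?

\subsection{Notation and main results}

Let $L^2_x$ be the space of functions in $L^2(\TT^2)$ whose mean in $x$ vanishes for almost every $y$. It arises because functions of $y$ alone are stationary solutions, and they may vanish at all the heights that the sensors visit. The traces in \eqref{obs} are defined as distributions in Section \ref{s2}. An integral is taken to be $+\infty$ if the trace is not square integrable.

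Our main result answers Problem $\mathcal A$.

\begin{theorem}\label{t1}
There is a set $\mathcal V_3\subset(\RR^2)^3$ of full Lebesgue measure with the following property. If $(v_1,v_2,v_3)\in\mathcal V_3$, then for all points $\xx_j$ and intervals $I_j$ there is a constant $C$ such that \eqref{obs} holds with $J=3$ for every $u_0\in L^2_x$.
\end{theorem}

Uniqueness is much easier than stability. One sensor determines $u_0\in L^2_x$ as soon as $1,v^x,v^y$ are rationally independent; see \eqref{low}. By contrast, we have the following negative results.

\begin{theorem}\label{t2}
(i) If $v_1=\dots=v_J$, then \eqref{obs} fails on $L^2_x$, whatever $J$, the points and the intervals are. This includes fixed sensors, and a single sensor of any velocity.

(ii) Let $J=2$ and $\xx_1=\xx_2$. Then \eqref{obs} fails on $L^2_x$, for all intervals, when $(v_1,v_2)$ belongs to a certain dense $G_\delta$ subset of
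\[
\mathcal W=\{(v_1,v_2):\ \sqrt3\,|v_1^y-v_2^y|<|v_1^x-v_2^x|\}.
\]
\end{theorem}

A fourth sensor allows us to recover the stationary solutions too.

\begin{theorem}\label{t3}
There is a set $\mathcal V_4\subset(\RR^2)^4$ of full measure with the following property. If $(v_1,\dots,v_4)\in\mathcal V_4$ and $|v_j^y|\,|I_j|>2\pi$ for each $j$, then for all points $\xx_j$ the estimate \eqref{obs} holds with $J=4$ on the whole of $L^2(\TT^2)$.
\end{theorem}

We turn to Problem $\mathcal B$. For $z_0\in L^2(\TT^2)$ and $f\in L^2(0,T)$, Duhamel's formula defines the solution of \eqref{ctrl} in $C([0,T];H^{-2}(\TT^2))$.

\begin{theorem}\label{t4}
Let $\gamma:[0,T]\to\TT^2$ be continuous, with constant velocity $v_j$ on an interval $I_j\subset(0,T)$ for $j=1,\dots,J$. Let $z_0,z_T\in L^2(\TT^2)$.

(i) If $J=3$ and $(v_j)\in\mathcal V_3$, then there is $f\in L^2(0,T)$ such that $z(T)-z_T$ does not depend on $x$.

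(ii) If $J=4$ and the hypotheses of Theorem \ref{t3} hold, then there is $f\in L^2(0,T)$ such that $z(T)=z_T$.

In both cases $\|f\|_{L^2}\le C_\gamma(\|z_0\|_{L^2}+\|z_T\|_{L^2})$.
\end{theorem}

\begin{remark}
The proof of Theorem \ref{t2} shows that the frequencies seen by one sensor are never uniformly separated, so Ingham's inverse inequality applies to none of the signals. We show instead that each high mode is essentially isolated in at least one of three signals, which depends on the mode. We do not decide whether two sensors suffice for almost every pair of velocities.
\end{remark}

We write $A\ll A'$ if $|A|\le CA'$, and $A\asymp A'$ if $A\ll A'\ll A$. We set $(a,b)\wedge(a',b')=ab'-ba'$ and $\hat\psi(s)=\int\psi(t)e^{ist}dt$.

\subsection{Structure of the article}

Section \ref{s2} defines the traces, and Section \ref{s3} lists the classical results that we use. Theorem \ref{t2} is proved in Section \ref{s4}. The core of the paper is the counting estimate of Section \ref{s5}. From it we deduce Theorems \ref{t1} and \ref{t3} in Section \ref{s6}, and Theorem \ref{t4} in Section \ref{s7}. Section \ref{s8} lists open questions.

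\section{Eigenfunction expansions and traces}\label{s2}

For $\xi=(m,n)$ put $F(\xi)=m(m^2+n^2)$. The solution of \eqref{zk} is
\[
u(\xx,t)=\sum_{\xi\in\ZZ^2}c_\xi e^{i(\xi\cdot\xx+(F(\xi)-m)t)},\qquad \|u_0\|_{L^2}=2\pi\|c\|_{\ell^2}.
\]
We have $u_0\in L^2_x$ exactly when $c$ is supported in $\ZZ^*\times\ZZ$. A sensor starting from $\xx$ with velocity $v$ records
\begin{equation}\label{trace}
\sum_\xi c_\xi e^{i\xi\cdot\xx}e^{i\lambda(\xi)t},\qquad \lambda(\xi)=F(\xi)+w\cdot\xi,\quad w=v-(1,0).
\end{equation}
For the $j$th sensor we write $w_j$ and $\lambda_j$, and we denote the signal by $u_j$. For two modes $\xi,\xi'$ we always write
\[
h=(k,\ell)=\xi'-\xi,\qquad Q=F(\xi')-F(\xi),
\]
so that $\lambda(\xi')-\lambda(\xi)=Q+w\cdot h$.

On $\ZZ^*\times\ZZ$ we have $|\xi|\le|F(\xi)|^{1/2}$, hence $\lambda(\xi)\sim F(\xi)$ at infinity. Moreover,
\begin{equation}\label{weyl}
\#\{\xi\in\ZZ^*\times\ZZ:|F(\xi)|\le X\}\ll\sum_{1\le m\le X^{1/3}}\sqrt{X/m}\ll X^{2/3}.
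\end{equation}
Thus \eqref{trace} converges as a distribution for $u_0\in L^2_x$. If $v^y\neq0$, it does so for all $u_0\in L^2(\TT^2)$.

The following classical construction extracts one coefficient at a time.

\begin{lemma}\label{test}
For all $\mu\in\RR$ and $\eps>0$ there is $\psi\in C_c^\infty(-\eps,\eps)$ such that $\hat\psi(0)=1$, and $\hat\psi(\lambda(\xi)-\mu)=0$ whenever $\xi\in\ZZ^*\times\ZZ$ and $\lambda(\xi)\ne\mu$.
\end{lemma}

\begin{proof}
List the nonzero numbers $\lambda(\xi)-\mu$ as $s_1,s_2,\dots$ By \eqref{weyl}, $\sum1/|s_i|<\infty$. For large $i_0$, the product $\prod_{i>i_0}\cos(\pi s/2s_i)$ is therefore the Fourier transform of a probability measure on $[-\eps/2,\eps/2]$. Multiply it by $\hat\chi(s)\prod_{i\le i_0}(1-s/s_i)$, where $\chi\in C_c^\infty(-\eps/2,\eps/2)$ has integral $1$.
\end{proof}

If $1,v_1^x,v_1^y$ are rationally independent, then $\lambda_1$ is injective on $\ZZ^2$. Take $\mu=\lambda_1(\xi)$ and test $u_1e^{-i\mu t}$ against a translate of $\psi$. This gives
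\begin{equation}\label{low}
|c_\xi|\le C_\xi\|u_1\|_{L^2(I_1)}\qquad(u_0\in L^2_x).
\end{equation}

\section{A short review of classical tools}\label{s3}

\noindent\textbf{(A) Divisor bound.} Let $q$ be an integral binary quadratic form with nonzero discriminant, and let $t\ne0$. If $t$ and the coefficients of $q$ are at most $U$ in modulus, then $q(\zeta)=t$ has $O_\eps(U^\eps)$ integer solutions with $|\zeta|\le U$. This follows from \cite[Lemma 3.5]{VW} by diagonalizing $q$.

\smallskip\noindent\textbf{(B) Lattice points.} If a planar lattice has covolume $\Delta$ and no nonzero vector shorter than $r_0$, then it has $O(r^2/\Delta+r/r_0)$ nonzero vectors of length at most $r$.

\smallskip\noindent\textbf{(C) Polynomial recurrence} \cite{Fu}. Given finitely many real polynomials without constant term, there are positive integers at which all of them are simultaneously as close to $\ZZ$ as we wish.

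\smallskip\noindent\textbf{(D) Ternary forms.} Let $\Theta$ be a nondegenerate indefinite integral ternary quadratic form, and let $t\neq0$. If $\Theta=t$ has an integer solution, then the directions of its integer solutions accumulate at every real null direction of $\Theta$. Indeed, the integral orthogonal group is a lattice in $O(2,1)$ \cite{BHC}, so its limit set is the whole null conic.

\smallskip\noindent\textbf{(E) Ingham's direct inequality} \cite{In}. If the real numbers $\mu_i$ are uniformly separated, then $\sum_i|\int_Ig\,e^{-i\mu_it}dt|^2\ll\|g\|_{L^2(I)}^2$. The constant depends only on $|I|$ and on the gap.

\section{Lack of observability}\label{s4}

\begin{proof}[Proof of Theorem \ref{t2}]
Take distinct $\xi,\xi'\in\ZZ^*\times\ZZ$. Let $c_\xi=1$ and $c_{\xi'}=-e^{-ih\cdot\xx_1}$ be the only nonzero coefficients. Then
\begin{equation}\label{two}
|u_j(t)|=\big|1-e^{ih\cdot(\xx_j-\xx_1)}e^{i(Q+w_j\cdot h)t}\big|.
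\end{equation}

(i) It suffices to make $Q+w\cdot h$ small, and all the numbers $h\cdot\xx_j$ small modulo $2\pi$. If $w^y=0$, take $\xi=(1,-n)$ and $\xi'=(1,n)$, and choose $n$ by (C). Otherwise take $\xi=(a,2b)$ and $\xi'=(4a,b)$. Then $h=(3a,-b)$ and
\[
Q+w\cdot h=w^y(P(a)-b),\qquad P(a)=(63a^3+3w^xa)/w^y.
\]
Apply (C) to $P(a)$ and to the polynomials $(3a,-P(a))\cdot\xx_j/2\pi$, with the $\xx_j$ lifted to $\RR^2$. Then let $b$ be the integer nearest to $P(a)$.

(ii) Call the line $\{w:Q+w\cdot h=0\}$ \emph{resonant}. We claim that resonant lines approximate every line
\[
w^x+w^y/\theta+\tau=0,\qquad 0<|\theta|<1/\sqrt3,\quad\tau\in\RR.
\]
For integers $a>b>0$ take $\xi=(jb,n)$ and $\xi'=(ja,n')$. Then
\[
h=(j(a-b),n'-n),\qquad Q=j\Theta,\qquad\Theta=(a^3-b^3)j^2+an'^2-bn^2.
\]
On the line $n'-n=1$ the minimum of $an'^2-bn^2$ is $-ab/(a-b)$. Hence $\Theta$ has a real zero with $h=(\theta,1)$ whenever $\theta^2\le ab/(a^2+ab+b^2)$. This holds if $a/b$ is close to $1$.

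Fix a large integer $r$ and take arbitrarily large solutions of $ar^2-b(r+1)^2=\pm1$, with either sign. Then $a/b$ is close to $1$ and $\Theta$ represents $\pm1$. By (D) there are pairs $\xi,\xi'$ with $k/\ell$ as close to $\theta$ as we wish and $Q/k=\pm1/(a-b)$. Multiplying both modes by an integer $i$ preserves $k/\ell$ and multiplies $Q/k$ by $i^2$. The numbers $\pm i^2/(a-b)$ become dense as $a-b\to\infty$, which proves the claim.

Consequently, the pairs for which $w_1$ and $w_2$ lie on one resonant line are dense in $\mathcal W$. For each $N$, consider the pairs such that some $\xi\ne\xi'$ satisfy $|Q+w_j\cdot h|<1/N$ for $j=1,2$. They form a dense open subset of $\mathcal W$. By \eqref{two}, the estimate \eqref{obs} fails on the intersection of these sets.
\end{proof}

\section{Clusters in the spectrum}\label{s5}

In this section $X$ is large, and $A\lessapprox A'$ means $A\ll_\eps X^\eps A'$ for every $\eps>0$. Let
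\[
E=\{\xi\in\ZZ^2:X/2\le F(\xi)\le4X\},\qquad E_B=\{\xi\in E:B\le|\xi|<2B\}.
\]
Here $B$ runs over powers of $2$ with $X^{1/3}\ll B\ll X^{1/2}$. We use the distance $d(\xi,\xi')=\max(|k|,|\ell|,|Q|)$.

For $\zeta,h\in\RR^2$ we have $F(\zeta+th)=F(\zeta)+qt+st^2+F(h)t^3$, where
\[
q=q_h(\zeta)=3k\zeta_1^2+2\ell\zeta_1\zeta_2+k\zeta_2^2,\qquad s=s_h(\zeta)=(3k^2+\ell^2)\zeta_1+2k\ell\zeta_2.
\]
As in \cite{CKP}, the discriminant $D=\ell^2-3k^2$ plays a central role. It does not vanish on $\ZZ^2\setminus\{0\}$. Expanding both sides verifies the identities
\begin{equation}\label{id}
s^2-3qF(h)=D(\zeta\wedge h)^2,\qquad 3F(h)\zeta=sh+(\zeta\wedge h)(2k\ell,-3k^2-\ell^2).
\end{equation}
To a pair $\xi,\xi'$ we attach $\zeta=\xi+\xi'$. Then
\begin{equation}\label{Q}
4Q=q_h(\zeta)+F(h).
\end{equation}
We call the pair \emph{trivial} if $k=0$ or $q_h(\zeta)=0$. Let $N_R(\xi)$ be the number of $\xi'\in E$ such that $(\xi,\xi')$ is nontrivial and $d(\xi,\xi')\le R$.

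\begin{proposition}\label{moment}
There is an absolute constant $\eta\in(0,1)$ such that
\[
\sum_{\xi\in E}N_R(\xi)^3\lessapprox R^{3-\eta}
\]
for all powers of two $R$ with $1\le R\le8X$.
\end{proposition}

The proof rests on three lemmas. The first one limits degenerate configurations.

\begin{lemma}\label{basic}
(i) No three distinct points of $E$ have mutual distances $d\le X^{1/20}$.

(ii) A subset of $E_B$ on which $F$ varies by at most $B$ has $O(1)$ points on any line.

(iii) For each $\xi\in E$ there are $\lessapprox1$ points $\xi'\in E$ with $q_h(\xi+\xi')=0$.
\end{lemma}

\begin{proof}
We first show that, for $\xi\in E$ and $e\in\ZZ^2\setminus\{0\}$,
\begin{equation}\label{coef}
|\xi|\ll|q_e(\xi)|+|s_e(\xi)|+|F(e)|.
\end{equation}
If $e$ is vertical, then $|q_e(\xi)|\ge|n|$ and $|s_e(\xi)|\ge m$. Otherwise $|F(e)|\ge|e|^2$. The second identity in \eqref{id} then gives $|\xi|\ll|s_e(\xi)|+|\xi\wedge e|$, and the first one bounds $|\xi\wedge e|$ as required.

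(i) Let the points be $\xi$, $\xi+h_1$, $\xi+h_2$, and put $r=X^{1/20}$. By Taylor's formula, $\nabla F(\xi)\cdot h_i\ll|\xi|r^2$. Since $|\nabla F(\xi)|\ge|\xi|^2$, we get $h_1\wedge h_2\ll r^3/|\xi|$, so this integer is zero. Write $h_i=t_ie$ with $e$ primitive. Then $q_e(\xi)+t_is_e(\xi)\ll r^3$ for $i=1,2$. The right side of \eqref{coef} is therefore $O(r^4)$, which contradicts $|\xi|\gg X^{1/3}$.

(ii) Suppose that a line of primitive direction $e$ carries $L\ge6$ of the points. The part of the line where $F$ lies in a given interval of length $B$ has at most three components. One of them contains at least $L/3$ of the points; let $\xi$ be among these. The polynomial $F(\xi+te)-F(\xi)$ is bounded by $B$ on an interval of length $\gg L$ containing $0$. Its coefficients are thus $O(B/L)$, and \eqref{coef} gives $L\ll1$.

(iii) Write $\zeta=g(a,b)$ with $g,a\ge1$ and $a,b$ coprime. Since $h=\zeta-2\xi$, the condition reads
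\[
3ga(a^2+b^2)=2m(3a^2+b^2)+4nab.
\]
Hence $a^2+b^2$ divides $4(ma+nb)$. Multiplying by $ma-nb$, we see that it divides $4(m^2+n^2)$. This leaves $\lessapprox1$ choices for $(a,b)$, and each of them determines $g$.
\end{proof}

Next we count pairs. Let $\Pi(H,P)$ be the number of nontrivial pairs in $E$ with $|k|,|\ell|\le H$ and $|Q|\le P$.

\begin{lemma}\label{pairs}
If $1\le H\le X^2$ and $1\le P\le H^2$, then
\[
\Pi(H,P)\lessapprox H^{7/2}P^{-1/2}+H^2P^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $h$ with $k\ne0$. By \eqref{Q}, we must count the $\zeta$ with $q_h(\zeta)\neq0$ and $|q_h(\zeta)+F(h)|\le4P$. By (A) there are $\lessapprox P$ of them, and $D$ is a square for $\lessapprox H$ vectors $h$. These vectors contribute $\lessapprox HP$.

For the other $h$ we claim that the number of $\zeta$ is
\begin{equation}\label{perh}
\lessapprox H^{3/2}P^{-1/2}+P^{1/2}+P|D|^{-1/2}.
\end{equation}
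This suffices, because $\sum_h|D|^{-1/2}\lessapprox H$ by (A), and $HP\le H^2P^{1/2}$.

If $D<0$, then $q_h$ is definite and has the sign of $F(h)$. Hence $|q_h(\zeta)|\le4P$, and \eqref{perh} follows from (B).

Let $D>0$ be a nonsquare. Factor $q_h=L_1L_2$, where
\[
L_1=\zeta_1+\frac{\ell+\sqrt D}{3k}\zeta_2,\qquad L_2=3k\zeta_1+(\ell-\sqrt D)\zeta_2.
\]
Since $|L_1L_2|\ge1$, at the cost of a factor $O(\log^2X)$ we may assume that
\[
(x,y):=(L_1/A_1,L_2/A_2)\in[1,2]^2
\]
for fixed $A_1,A_2$ with $1\ll A:=|A_1A_2|\ll H^3$. In these coordinates $\ZZ^2$ has covolume $2\sqrt D/A$. Its nonzero vectors satisfy $|xy|\ge1/A$, so they have length at least $A^{-1/2}$.

Put $\omega=\min(1,\sqrt{P/A})$. Our points satisfy $xy=c+O(\omega^2)$ for some $c\in[1,4]$. Cut the square into $O(1/\omega)$ strips $x_i\le x<x_i+\omega$. A difference $(x',y')$ of two of our points in the $i$th strip satisfies
\[
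|x'|\le\omega,\qquad y'+cx'/x_i^2\ll\omega^2.
\]
Its length $r$ is therefore $O(\omega)$. A given vector of length $r$ satisfies these conditions for $O(\omega/r)$ strips. Indeed, this is trivial if $r\ll\omega^2$. Otherwise $|x'|\asymp r$, and $x_i$ is confined to an interval of length $O(\omega^2/r)$.

The number of points in a strip is at most one more than the number of their nonzero differences. Summing over dyadic $r$ with (B), we bound the total by
\[
\frac1\omega+\sum_{A^{-1/2}\ll r\ll\omega}\frac\omega r\Big(\frac{r^2A}{\sqrt D}+r\sqrt A\Big)\lessapprox\frac1\omega+\frac{\omega^2A}{\sqrt D}+\omega\sqrt A.
\]
This gives \eqref{perh}.
\end{proof}

When $P=B$, Lemma \ref{pairs} improves on $H^3$ only for $H$ larger than $B^{1/2}$. For shorter chords we count lattice triangles, following the idea of Jarn\'{\i}k \cite{Ja}.

Consider distinct $\xi,\xi'\in E_B$ with $|Q|\le B$. By \eqref{Q}, $4Q=kW+2\ell\zeta_1\zeta_2$, where
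\[
W=3\zeta_1^2+\zeta_2^2+|h|^2\ge\max(4B^2,\,2\sqrt3|\zeta_1\zeta_2|).
\]
It follows that
\begin{equation}\label{cone}
|k|\le|\ell|/\sqrt3+1/B.
\end{equation}
In particular, $\ell\ne0$ and $|k|\le|\ell|$.

Call a pair $\xi,\xi'\in E_B$ \emph{bent} if there is $\xi''\in E_B$, not on the line $\xi\xi'$, such that $n<n''<n'$ and the three values of $F$ differ by at most $B$.

\begin{lemma}\label{bent}
There is an absolute constant $\sigma\in(0,1/2)$ such that, for $1\le H\le B^{1/2+\sigma}$, the number of bent pairs with $\ell\le H$ is $\lessapprox H^3B^{-\sigma}$.
\end{lemma}

\begin{proof}
Put $Y=B^\sigma$ and $Z=Y^{300}$. The symbol $Y^{O(1)}$ denotes a factor between $Y^{-C}$ and $Y^C$, with $C$ absolute. We choose $\sigma$ so small that every power of $Y$ occurring below is less than $B^{1/100}$. By dyadic summation we may assume that $H/2<\ell\le H$. Then \eqref{cone} gives $D>-1$, so $D\ge1$.

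\medskip\noindent\emph{Step 1: the equation of a triangle.} Write $h''=\xi''-\xi=(k'',\ell'')$ and $2\xi''=\zeta+\alpha h+(\beta,0)$, so that
\[
\alpha=2\ell''/\ell-1\in(-1,1),\qquad\beta=2(k''\ell-\ell''k)/\ell,\qquad 1/H\le|\beta|\ll H.
\]
The integer $k''\ell-\ell''k$ is a nonzero multiple of $\gcd(k,\ell)$, and it takes each value at most $\gcd(k,\ell)$ times. Hence, for fixed $h$ and any $t>0$,
\begin{equation}\label{shapes}
\#\{h'':0<\ell''<\ell,\ 0<|\beta|\le t\}\ll tH.
\end{equation}
The quantity $F(2\xi'')-\frac{1+\alpha}2F(2\xi')-\frac{1-\alpha}2F(2\xi)$ is $O(B)$. Expanding it, we find
\begin{equation}\label{Phi}
\Phi(\zeta):=\beta G(\zeta+\alpha h)-(1-\alpha^2)\big(s_h(\zeta)+\alpha F(h)\big)=O(B),
\end{equation}
where $G(x,y)=3x^2+y^2+3\beta x+\beta^2$. Here $G(\zeta+\alpha h)\asymp B^2$ and $s_h(\zeta)\ll BH^2$. Therefore
\begin{equation}\label{beta1}
|\beta|\ll H^2/B\le Y^2,\qquad H^3\gg B.
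\end{equation}
Now \eqref{Q} gives $q_h(\zeta)\ll H^3$, and \eqref{id} gives $s_h(\zeta)\ll\sqrt DBH+H^3$. Inserting this in \eqref{Phi}, we obtain
\begin{equation}\label{beta2}
|\beta|\ll(\sqrt D+Y^2)H/B.
\end{equation}

Suppose that $D\le Y^{10}$. Then \eqref{beta2} forces $H^2\gg BY^{-5}$. By (A) there are $\lessapprox Y^{10}$ such $h$. Each admits $\lessapprox B$ points $\zeta$, by (A) when $q_h(\zeta)\neq0$, and because the other points lie on two lines. The total $Y^{10}B$ is $O(H^3/Y)$. From now on $D>Y^{10}$, so that
\begin{equation}\label{small}
H^2/\sqrt D\le BY^{-3},\qquad|\beta|\ll\sqrt DH/B.
\end{equation}

\medskip\noindent\emph{Step 2: the shape of a triangle nearly fixes its position.} Fix $h$. Let $p,p'$ be unit vectors on the two null lines of $q_h$. Then
\[
q_h(\zeta)=\mu(p\wedge\zeta)(p'\wedge\zeta),\qquad|\mu|\asymp H,\qquad|\mu|\,|p\wedge p'|=2\sqrt D.
\]
Write $\zeta=\rho p+\rho'p'$. For one of the four choices of $p$ we have $\rho\ge|\rho'|$, and we treat each choice separately. Since $q_h(\zeta)=-4D\rho\rho'/\mu$, equation \eqref{Q} gives
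\[
\rho\rho'=c+O(BH/D),\qquad c:=\frac{\mu F(h)}{4D}\ll\frac{H^4}D\le B^2Y^{-6}.
\]
Thus $\rho'=o(B)$, $\rho\asymp B$, and
\begin{equation}\label{param}
\zeta=\Gamma(\rho)+O(H/D)\,p',\qquad\Gamma(\rho):=\rho p+(c/\rho)p'.
\end{equation}

Put $\kappa=s_h(p)$. By \eqref{id}, $|\kappa|=\sqrt D\,|p\wedge h|$ and $s_h(p')\ll\sqrt DH$. Since $3F(h)=q_h(h)\ll H^2|p\wedge h|$, we have
\begin{equation}\label{kappa}
F(h)\ll|\kappa|H^2/\sqrt D\le|\kappa|BY^{-3}.
\end{equation}
Replacing $\zeta$ by $\Gamma(\rho)$ changes $\Phi$ by $O\big((|\beta|B+\sqrt DH)H/D\big)$, which is $O(B)$ by \eqref{small}. So each solution satisfies $\Psi(\rho)=O(1)$, where
\begin{equation}\label{Psi}
\Psi(\rho):=\Phi(\Gamma(\rho))/\rho=\tau\beta\rho-(1-\alpha^2)\kappa+\mathcal E(\rho),\qquad\tau=3p_1^2+p_2^2\in[1,3].
\end{equation}
The remainder is the Laurent polynomial
\[
\mathcal E(\rho)=\beta\,\frac{G(\Gamma(\rho)+\alpha h)-\tau\rho^2}{\rho}-(1-\alpha^2)\Big(\frac{c\,s_h(p')}{\rho^2}+\frac{\alpha F(h)}\rho\Big).
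\]
Note that $c\,s_h(p')\ll|F(h)|H^2/\sqrt D\le|F(h)|B$. Estimating term by term, we get
\begin{equation}\label{err}
|\mathcal E|+B|\mathcal E'|\ll|\beta|(H+|c|/B)+|1-\alpha^2|\,|F(h)|/B
\end{equation}
for all complex $\alpha,\beta,\rho$ with $|\alpha|\le2$, $\beta\ll H$ and $|\rho|\asymp B$.

Fix $h''$ for which a solution exists. By \eqref{kappa}, the right side of \eqref{err} is $O\big(Y^{-3}(|\beta|B+(1-\alpha^2)|\kappa|)\big)$. As $|\beta|B$ is large, the relation $\Psi=O(1)$ forces $(1-\alpha^2)|\kappa|\asymp|\beta|B$. Hence
\begin{equation}\label{mono}
|\Psi'(\rho)|\asymp|\beta|\quad\text{throughout the range }\rho\asymp B.
\end{equation}
For two solutions $\zeta,\tilde\zeta$ we deduce $\rho-\tilde\rho\ll1/|\beta|\le H$. By \eqref{param} and \eqref{small},
\[
\rho'-\tilde\rho'\ll\frac HD+\frac{Y^4}D|\rho-\tilde\rho|\ll\min\Big(\frac1{|\beta|},\frac{Y^4H}D\Big).
\]
Consequently
\begin{equation}\label{tube}
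|\zeta-\tilde\zeta|\ll1/|\beta|,\qquad p\wedge(\zeta-\tilde\zeta)\ll Y^4/\sqrt D\le1.
\end{equation}
So there are $O(1+1/|\beta|)$ solutions for each $h''$. By \eqref{shapes} and \eqref{beta1}, each $h$ belongs to $\lessapprox HY^2$ bent pairs. We must gain a factor $Y^3$ on average.

\medskip\noindent\emph{Step 3: removal of special directions.} Call $h$ \emph{good} if it satisfies the following conditions:
\begin{itemize}
\item[(a)] $D\ge H^2Y^{-3}$ and $|k|\ge HY^{-3}$;
\item[(b)] $|\nu\wedge p|,\,|\nu\wedge p'|\ge Z^{-4}$ for all $\nu\in\ZZ^2$ with $0<|\nu|\le2Z$;
\item[(c)] $|a\ell-bk|\ge\sqrt\ell\,Y^{-3}$ for all integers $a,b$ with $1\le b\le\sqrt\ell$.
\end{itemize}
Fix $\ell$, and recall that $H\gg B^{1/3}$. Condition (a) excludes $O(HY^{-3})$ values of $k$. If (b) fails for $\nu$, then $q_h(\nu)\ll HZ^{-3}$. The coefficient of $k$ in $q_h(\nu)$ is at least $1$, so (b) excludes $O(Z^2\cdot HZ^{-3})$ values. For each $b$, condition (c) excludes $O(\sqrt\ell\,Y^{-3}+\gcd(b,\ell))$ values, hence $\lessapprox HY^{-3}$ in all.

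Thus $\lessapprox H^2Y^{-3}$ vectors are not good. By Step 2 they contribute $\lessapprox H^3/Y$.

Now fix a good $h$. By \eqref{tube}, (a) and (b), distinct solutions with the same $h''$ are more than $Z$ apart. Their number is therefore $O(1+1/(Z|\beta|))$. By \eqref{shapes}, the terms $1/(Z|\beta|)$ add up to $\lessapprox H/Z$, and only $O(H/Y)$ vectors $h''$ have $|\beta|<1/Y$.

Call $h''$ \emph{active} if it admits a solution and $|\beta|\ge1/Y$. It remains to show that $O(H/Y)$ vectors are active. If there is one, then \eqref{beta1}, \eqref{kappa} and (a) give
\begin{equation}\label{sizes}
H=B^{1/2}Y^{O(1)},\qquad|\kappa|=BY^{O(1)},\qquad c\ll BY^5.
\end{equation}

\medskip\noindent\emph{Step 4: a congruence for active vectors.} By Dirichlet's theorem and (c), there is a primitive vector $e=(a,b)$ such that $1\le b\le\sqrt\ell$ and $j:=a\ell-bk$ satisfies
\[
\sqrt\ell\,Y^{-3}\le|j|\le\sqrt\ell.
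\]
Adding $xe$ to $h''$ adds $(2bx/\ell,\,2jx/\ell)$ to $(\alpha,\beta)$. The lattice lines parallel to $e$ are labelled by
\[
\alpha_*=\alpha-b\beta/j=-1+2(a\ell''-bk'')/j\in-1+(2/j)\ZZ.
\]
Active vectors have $\beta\ll Y^2$ and $\alpha_*\ll Y^5$. So they lie on $O(Y^5|j|)$ lines, and on each line among $O(Y^2H/|j|)$ consecutive points. Only $O(Y^{-3}|j|)$ lines have $|1-\alpha_*^2|<Y^{-3}$, and they contribute $O(H/Y)$.

Consider any other line. Parametrize it by $x$, with an active vector at $x=0$, and put
\[
\rho_*(x)=\frac{\kappa(1-\alpha^2)}{\tau\beta}=\frac{\kappa(1-\alpha_*^2)}{\tau\beta}+(\text{an affine function of }x).
\]
Then $\Psi=\tau\beta(\rho-\rho_*)+\mathcal E$. On the complex disc $|x|\le B^{1/5}$, the numbers $\alpha$ and $\beta$ vary by at most $B^{-1/20}Y^{O(1)}$. By \eqref{err} and \eqref{sizes}, we have $|\mathcal E|\le B^{1/2}Y^{O(1)}$ there for $|\rho|\asymp B$. The solution at $x=0$ shows that $\rho_*(0)\asymp B$, and $\rho_*(x)=\rho_*(0)+o(B)$ on the disc.

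By Rouch\'e's theorem, $\Psi$ has exactly one zero $r(x)$ with $|r(x)-\rho_*(x)|<B^{3/5}$. It is holomorphic in $x$ and real for real $x$. If $x$ is active, with a solution $\zeta$, then \eqref{mono} gives $\rho-r(x)\ll Y$.

By Minkowski's theorem and (b), there is $\nu\in\ZZ^2$ with $|\nu|\le2Z$ and $Z^{-4}\le|\nu\wedge p|\le Z^{-1}$. Put $\varphi(x)=\nu\wedge\Gamma(r(x))$. Since $\nu\wedge\zeta$ is an integer, \eqref{param} shows that every active $x$ in the disc satisfies
\begin{equation}\label{near}
\operatorname{dist}(\varphi(x),\ZZ)\ll\frac YZ+Z\Big(\frac HD+\frac{Y|c|}{B^2}\Big)\ll\frac YZ.
\end{equation}
On the other hand, $\varphi=(\nu\wedge p)\rho_*+O(B^{3/5})$ on the disc. Cauchy's estimate gives, for $0\le x\le B^{1/10}$,
\[
\varphi^{(5)}(x)=-120(\nu\wedge p)\frac{\kappa(1-\alpha_*^2)}{\tau\beta^6}\Big(\frac{2j}\ell\Big)^5+O(B^{-2/5})=\phi_0(1+o(1)),
\]
where $\phi_0$ is a constant with $|\phi_0|=B^{-1/4}Y^{O(1)}$.

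\medskip\noindent\emph{Step 5: active vectors are rare.} We use the standard density argument for Hilbert cubes. Let $L=|\phi_0|^{-1/5}/2=B^{1/20}Y^{O(1)}$. Let $S_0$ be the set of active integers in $[0,L]$, and write $|S_0|=\vartheta L$. We claim that $\vartheta\ll Y^{-9}$. We may assume that $\vartheta^{16}L$ is large.

A large set $S$ of integers has $\gg|S|^2$ pairs at distance at least $|S|/4$. So the pigeonhole principle gives, successively for $i=1,\dots,5$, integers $d_i\le L$ and sets $S_i=S_{i-1}\cap(S_{i-1}-d_i)$ with
\[
d_i\gg\vartheta^{2^{i-1}}L,\qquad|S_i|\gg\vartheta^{2^i}L.
\]
Take the fifth difference of $\varphi$ with steps $d_1,\dots,d_5$ at a point of $S_5$. It involves only active points, so by \eqref{near} it lies within $O(Y/Z)$ of an integer. It also equals $d_1\cdots d_5\,\phi_0(1+o(1))$, whose modulus is less than $1/2$ and $\gg\vartheta^{31}$. Thus $\vartheta^{31}\ll Y^{-299}$, which proves the claim.

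Cover the active vectors of the line by disjoint intervals of this kind, each starting at an active vector. Their total length is $O(Y^2H/|j|)$. Summing over the lines, we find
\[
O\big(Y^5|j|\cdot Y^2H|j|^{-1}\cdot Y^{-9}\big)=O(H/Y)
\]
active vectors, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{moment}]
Fix a small $\eps>0$ and put $K=\lceil X^\eps\rceil$. As $\eps$ is arbitrary, bounded powers of $K$ may be absorbed in $\lessapprox$. Tile $\RR^3$ by half-open dyadic cubes $\mathcal C$ of side $R$. Let $M_B(\mathcal C)$ be the number of $\xi\in E_B$ with $(\xi,F(\xi))\in\mathcal C$. We claim that
\begin{equation}\label{rich}
\sum_{\mathcal C:\,M_B(\mathcal C)\ge K}M_B(\mathcal C)^4\lessapprox
\begin{cases}R^{3-\sigma/4}&\text{if }R\le B,\\ R^{3-\sigma/12}&\text{if }R>B.\end{cases}
\end{equation}

Let $R\le B$, and consider the cubes with $M\le M_B(\mathcal C)<2M$, where $M\ge K$. By \eqref{cone}, the points of such a cube have distinct coordinates $n$. Order them by $n$ and form disjoint groups of $K$ consecutive points. There are at least $M/2K$ groups, and in at least half of them $n$ varies by at most $H:=4KR/M$. Call these groups short.

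By Lemma \ref{basic} (ii) and (iii), each group contains a nontrivial pair, and its first and last points form a bent pair. If $R\le H^{2-\sigma}$, then by Lemma \ref{pairs} the total number of short groups is at most
\[
\Pi(H,H^{2-\sigma})\lessapprox H^{3-\sigma/2}\le H^3R^{-\sigma/4}.
\]
Otherwise $H\le B^{1/2+\sigma}$, and Lemma \ref{bent} gives the same bound. Our cubes therefore contribute $\lessapprox KM^3H^3R^{-\sigma/4}\lessapprox R^{3-\sigma/4}$. Summing over dyadic $M$ proves the first case.

If $R>B$, the points of $E_B$ in a cube occupy $O(R/B)$ cubes of side $B$. By H\"older's inequality, the first case and $|E_B|\ll B^2$, the sum in \eqref{rich} is
\[
\lessapprox(R/B)^3(B^{3-\sigma/4}+K^3B^2).
\]
Since $B\gg R^{1/3}$, this proves the second case.

Finally, to each $\xi\in E$ assign a pair $(B,\mathcal C)$ that maximizes $M_B(\mathcal C)$, among all $B$ and the $27$ cubes equal or adjacent to the cube of $\xi$. Then $N_R(\xi)\ll M_B(\mathcal C)\log X$. By maximality, each pair $(B,\mathcal C)$ is assigned to $O(M_B(\mathcal C)\log X)$ points. So the points whose maximum is at least $K$ are handled by \eqref{rich}. The others have $N_R(\xi)\lessapprox1$, and they contribute
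\[
\lessapprox\sum_\xi N_R(\xi)\le\Pi(R,R^{3/2})\lessapprox R^{11/4}.
\]
The proposition follows with $\eta=\sigma/12$.
\end{proof}

\section{Observability from moving points}\label{s6}

Put $\delta_0=\eta/400$ and $\delta=\eta\delta_0/10$. Theorem \ref{t1} will follow from a substitute for Ingham's gap condition.

\begin{proposition}\label{isol}
For almost every $(v_1,v_2,v_3)$ there is $g_0\in(0,1)$ with the following property. For all but finitely many $\xi\in\ZZ^*\times\ZZ$ there is $j=j(\xi)\in\{1,2,3\}$ such that
\begin{equation}\label{close}
|\lambda_j(\xi')-\lambda_j(\xi)|\le|F(\xi)|^\delta
\end{equation}
holds for at most one $\xi'\neq\xi$ in $\ZZ^*\times\ZZ$. For that $\xi'$, the left side is at least $g_0$.
\end{proposition}

\begin{proof}
Choose $w_1,w_2,w_3$ independently and uniformly in an arbitrary fixed disc. Almost surely they are not collinear, and $1,w_j^x,w_j^y$ are rationally independent for each $j$. Then there is $g_0\in(0,1)$ such that
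\begin{align}
\max_j|Q+w_j\cdot h|&\ge g_0&&\text{for all pairs of distinct modes},\label{g1}\\
\min_j|Q+w_j\cdot h|&\ge g_0|h|&&\text{for all trivial pairs}.\label{g2}
\end{align}
Indeed, \eqref{g1} holds because the linear map $(h,Q)\mapsto(Q+w_j\cdot h)_j$ is invertible. For \eqref{g2}, if $k=0$, then $Q+w_j\cdot h=\ell(m(n+n')+w_j^y)$, and $w_j^y\notin\ZZ$. If $k\ne0$ and $q_h(\zeta)=0$, then $|Q|\ge|h|^2/4$ by \eqref{Q}. This settles all but finitely many $h$, and $Q+w_j\cdot h$ never vanishes.

Since $\lambda_j$ is odd, we may assume that $X\le F(\xi)<2X$, with $X$ a large power of $2$. Say that $\xi'\neq\xi$ is \emph{$j$-close} to $\xi$ if \eqref{close} holds. Then $\xi'\in E$ and $Q\ll|h|+X^\delta$. Hence this event has probability $O(X^\delta/d(\xi,\xi'))$.

Let $\pi(\xi,R_0)$ be the probability that $\xi$ has a nontrivial $1$-close partner at distance $d>R_0$. Summing over dyadic $R\le8X$, we get
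\[
\pi(\xi,R_0)\ll X^\delta\sum_{R\ge R_0}N_R(\xi)/R.
\]
Proposition \ref{moment} and Minkowski's inequality give
\begin{equation}\label{prob}
\sum_\xi\pi(\xi,R_0)^3\lessapprox X^{3\delta}R_0^{-\eta}.
\end{equation}
For $R_0=X^{\delta_0}$ this is summable over dyadic $X$. By independence and the Borel--Cantelli lemma, the following holds almost surely for large $X$:
\begin{itemize}
\item[$(*)$] for each $\xi$ there is $j$ such that $\xi$ has no nontrivial $j$-close partner at distance greater than $X^{\delta_0}$.
\end{itemize}

Let $S$ be the set of those $\xi$ that have a nontrivial partner $\xi^+\in E$ at distance at most $X^{\delta_0}$. By Proposition \ref{moment}, $|S|\lessapprox X^{3\delta_0}$. By Lemma \ref{basic} (i), all other points of $E$ are at distance greater than $X^{1/20}/2$ from such a $\xi$. So \eqref{prob} gives $\pi(\xi,X^{\delta_0})\lessapprox X^{\delta-\eta/60}$ on $S$. Since $3\delta_0+\delta<\eta/60$, almost surely for large $X$ we also have:
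\begin{itemize}
\item[$(**)$] for $\xi\in S$ and every $j$, no nontrivial partner other than $\xi^+$ is $j$-close to $\xi$.
\end{itemize}

By \eqref{g2}, a trivial close partner lies at distance $O(X^\delta)$. By Lemma \ref{basic} (i), there is at most one of them, and none if $\xi\in S$. For $\xi\notin S$, choose $j$ by $(*)$ and apply \eqref{g2}. For $\xi\in S$, choose $j$ by applying \eqref{g1} to $(\xi,\xi^+)$, and use $(**)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $\mathcal V_3$ consist of the triples of Proposition \ref{isol} for which $1,v_1^x,v_1^y$ are rationally independent. We may assume that $\mathcal O^2:=\sum_j\|u_j\|_{L^2(I_j)}^2$ is finite. Fix $\chi_j\in C_c^\infty(I_j)$ with integral $1$.

Let $|F(\xi)|\ge X_0$, with $X_0$ large, and let $j=j(\xi)$. If \eqref{close} has no solution $\xi'\neq\xi$, put $\psi=\chi_j$. Otherwise put
\[
g=\lambda_j(\xi')-\lambda_j(\xi),\qquad\psi=\chi_j-(i/g)\chi_j',\qquad\text{so that}\quad\hat\psi(s)=(1-s/g)\hat\chi_j(s).
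\]
In both cases
\[
\int u_j\psi\,e^{-i\lambda_j(\xi)t}dt=\sum_{\xi''}c_{\xi''}e^{i\xi''\cdot\xx_j}\,\hat\psi\big(\lambda_j(\xi'')-\lambda_j(\xi)\big).
\]
The term $\xi''=\xi$ has modulus $|c_\xi|$, and the term $\xi''=\xi'$, if there is one, vanishes. In all other terms the argument of $\hat\psi$ exceeds $|F(\xi)|^\delta$ in modulus. Since $|g|\ge g_0$, the function $\hat\psi$ decreases rapidly, uniformly in $\xi$. By \eqref{weyl}, these terms add up to $O(\|c\|/|F(\xi)|)$. Hence
\[
|c_\xi|\ll\Big|\int u_j\chi_je^{-i\lambda_j(\xi)t}dt\Big|+\Big|\int u_j\chi_j'e^{-i\lambda_j(\xi)t}dt\Big|+\frac{\|c\|}{|F(\xi)|}.
\]
For each $j$, the numbers $\lambda_j(\xi)$ with $j(\xi)=j$ are $g_0$-separated. So (E) and \eqref{weyl} yield
\[
\sum_{|F(\xi)|\ge X_0}|c_\xi|^2\le C\big(\mathcal O^2+X_0^{-4/3}\|c\|^2\big),
\]
with $C$ independent of $X_0$. Choose $X_0$ so that $CX_0^{-4/3}\le1/2$, and bound the finitely many remaining coefficients by \eqref{low}. This gives $\|c\|^2\ll\mathcal O^2$.
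\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Choose four velocities at random as above. The mode $(0,n)$ has frequency $v_j^yn$. Let $X\le|n|<2X$, and suppose that $\xi'\in\ZZ^*\times\ZZ$ satisfies
\begin{equation}\label{zero}
|\lambda_j(\xi')-v_j^yn|\le|n|^{1/20}.
\end{equation}
Then $F(\xi')\ll X$, so $|\xi'|\ll X^{1/2}$ and $|n'-n|\gg X$. By \eqref{weyl}, the probability that such a $\xi'$ exists is
\[
O(X^{2/3+1/20-1})=O(X^{-17/60}).
\]
Since $4\cdot17/60>1$, almost surely each large $|n|$ has an index $j$ for which \eqref{zero} has no solution. Let $\mathcal V_4$ consist of the quadruples with this property and with $(v_1,v_2,v_3)\in\mathcal V_3$.

Define $\mathcal O$ with the four signals. Put $b_n=c_{(0,n)}$, and let $c^*$ be the restriction of $c$ to $\ZZ^*\times\ZZ$. Because $|I_j|>2\pi/|v_j^y|$, there is $\chi_j\in C_c^\infty(I_j)$ with $\hat\chi_j(0)=1$ and $\hat\chi_j(v_j^yn)=0$ for $n\ne0$. It is obtained by mollifying the normalized indicator function of one period. Test $u_j$ against $\chi_je^{-iv_j^yn t}$, with $j$ the index attached to $n$. As in the preceding proof,
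\[
\sum_{|n|\ge n_0}|b_n|^2\le C\big(\mathcal O^2+\|c^*\|^2/n_0\big)
\]
for all large $n_0$, with $C$ independent of $n_0$.

For $|n|<n_0$, test $u_1$ against $(\chi_1*\psi)e^{-iv_1^ynt}$, where $\psi$ is given by Lemma \ref{test} with $\mu=v_1^yn$ and small $\eps$. This gives $|b_n|\le C_n\mathcal O$.

Finally, the part of $u_j$ coming from $(b_n)$ has norm $O(\|b\|)$ in $L^2(I_j)$. Theorem \ref{t1} therefore gives $\|c^*\|^2\ll\mathcal O^2+\|b\|^2$. Taking $n_0$ large, we conclude that $\|b\|^2+\|c^*\|^2\ll\mathcal O^2$.
\end{proof}

\section{Controllability results}\label{s7}

\begin{proof}[Proof of Theorem \ref{t4}]
We use the duality argument of \cite{DR}. Let $u$ solve \eqref{zk} with a trigonometric polynomial $u_0$, taken in $L^2_x$ in case (i). Duhamel's formula gives
\[
\langle z(T),u(T)\rangle-\langle z_0,u_0\rangle=\int_0^Tf(t)\,\overline{u(\gamma(t),t)}\,dt.
\]
By Theorem \ref{t1} or \ref{t3}, $\|u_0\|_{L^2}\ll\|u(\gamma(\cdot),\cdot)\|_{L^2(0,T)}$. Therefore
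\[
u(\gamma(\cdot),\cdot)\longmapsto\langle z_T,u(T)\rangle-\langle z_0,u_0\rangle
\]
is a well-defined antilinear form on a subspace of $L^2(0,T)$, with norm $O(\|z_0\|_{L^2}+\|z_T\|_{L^2})$. Let $f$ represent it. Then $z(T)-z_T$ is orthogonal to $e^{i\xi\cdot\xx}$ for all $\xi\in\ZZ^*\times\ZZ$ in case (i), and for all $\xi\in\ZZ^2$ in case (ii).
\end{proof}

\section{Further comments}\label{s8}

Consider the least number of sensors for which almost every choice of velocities gives \eqref{obs} on $L^2_x$ from all starting points. By Theorems \ref{t1} and \ref{t2}, it is two or three. We expect it to be three. This would follow if the exceptional set in Theorem \ref{t2} (ii) had positive measure, but our argument only shows that it is large in the sense of Baire.

Our proof is metric and exhibits no particular triple in $\mathcal V_3$. It is natural to ask whether explicit algebraic velocities work, or whether a single sensor moving on a circle does.

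We have proved only the inverse inequality \eqref{obs}. The direct inequality would require a uniform bound on the number of frequencies $\lambda_j(\xi)$ in a unit interval. For this reason we do not claim that the controlled solution stays in $L^2$ at intermediate times, and stabilization by a moving point feedback is left open.

\end{document}
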